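\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}
\title{\bf A partially observed linear-quadratic differential game without Nash equilibrium and its application in finance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, we study how far the theory of differential games with one observation equation for each player extends to controlled observations. We construct a scalar linear-quadratic-Gaussian game with no Nash equilibrium, even in nonlinear and privately randomized controls. The two players share the same convex cost, the controls are unconstrained, and the control of the first player enters the observation of the second. The proof turns the maximum principle into a resolvent equation for a self-adjoint operator built from the nonlinear filter. In a financial example with discounted costs, arbitrarily weak news destroys every equilibrium when the terminal penalty lies in an explicit interval. In that example, a control of bounded energy that satisfies the stationarity condition up to an error $\varepsilon$ must have peak mean square of order at least $1/\varepsilon$, and this order is attained.
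\end{abstract}

\noindent\textbf{Keywords.} differential game, partial observation, maximum principle, non-existence of Nash equilibrium, stochastic filtering

\section{Introduction}
\subsection{Historical contribution}

Xiong, Zhang and Zhuang \cite{XZZ} formulated a non-zero sum game of forward-backward stochastic differential equations in which each player has his own observation equation. Their maximum principle allows the controls to enter the observation drifts, provided that these drifts are bounded. Their verification theorem concerns observations that the controls do not affect. So does their financial example, where two managers have linear observations and discounted quadratic costs, and an equilibrium is computed by filtering. It is natural to ask whether such an equilibrium can still be found when a control enters a linear observation.

A control that enters another player's observation is also a signal. Witsenhausen \cite{Wit} showed that linear strategies may then fail to be optimal in a linear-quadratic-Gaussian (LQG) team, that is, a game with a common cost. See Lu and Li \cite{LL} and Zhu and Ba\c{s}ar \cite{ZB} for recent work on his problem. He also proved that an optimal pair exists, and such a pair is a Nash equilibrium. Gupta, Y\"uksel, Ba\c{s}ar and Langbort \cite{GYBL} extended existence to a large class of discrete-time teams with noisy observations. In continuous time, Charalambous and Ahmed \cite{CA} gave optimality conditions for decentralized teams, and Babichenko \cite{Bab} studied LQG games in which the controls affect private signals.

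Non-existence is known in other situations. Linear-quadratic games with different costs may lack open-loop or closed-loop equilibria, see Eisele \cite{Eis} and Sun and Yong \cite{SY}. Back, Cao and Willard \cite{BCW} showed that competing traders with identical private information have no linear equilibrium in continuous time. We know of no earlier convex LQG game with a common cost and no equilibrium of any form. Since nonlinear signals can be better than linear ones, such an example needs more than the failure of a Riccati equation.

In our article, we give such an example and describe the obstruction. Player 1 learns a Gaussian variable $\theta$, and player 2 has to cancel it. Player 2 observes, in white noise, the sum of exogenous news about $\theta$ and a signal that player 1 buys at a time-dependent quadratic price $\lambda(t)$. For unconstrained controls we prove the following.
\begin{itemize}
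\item If there is no news and the level sets of $\lambda$ are null, then the only equilibrium is $(0,0)$. Its cost is the terminal weight $M$, although $\varepsilon$-equilibria of cost $O(\log M)$ exist for every $\varepsilon>0$ (Corollary \ref{silent}).
\item For explicit continuous coefficients, there is no equilibrium at all (Theorem \ref{large} and Corollary \ref{explicit}).
\item With a discounted price and weak news that is switched on and off in a Lipschitz way, there is no equilibrium for an explicit interval of weights. There we also find the sharp rate at which approximately stationary controls of bounded energy blow up (Theorems \ref{window} and \ref{rate}).
\end{itemize}
A linear observation drift is unbounded, so these LQG games do not satisfy the boundedness hypothesis of \cite{XZZ}. Remark \ref{bounded} states what remains true under that hypothesis.

Two ideas behind the proof are classical. For linear coding over finitely many Gaussian channels, the matching of eigenvectors with channels goes back to Lee and Petersen \cite{LP}. The disappearance of an eigenvalue under a weak coupling to a continuous spectrum is familiar from the model of Friedrichs \cite{Fri}. Our contribution is that a structure of this kind holds at every equilibrium, however nonlinear.

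The rest of section 1 formulates the game. In section 2, we derive a necessary condition and a sufficient condition for equilibrium and compare them. In section 3, we treat the financial example.

\subsection{Basic notions}

The horizon is $[0,3]$ and $I=[1,2]$. On a complete probability space $(\Omega,\cF,\PP)$, let $Y_1,Y_2$ be standard Brownian motions and $\xi_1,\xi_2$ uniform random variables, all four independent. The information of player $i$ is the completed filtration
\[
\cF^i_t=\sigma\{\xi_i,\ Y_i(t'),\ t'\le t\}.
\]
The variable $\xi_i$ lets him randomize. We put $\cA=\cF^1_3$.

Let $\HH=L^2(I)$, with norm $|\cdot|$ and inner product $\langle\cdot,\cdot\rangle$. The $L^2$ norm of a real or $\HH$-valued random variable is $\|\cdot\|$. Let $B$ be the path $Y_2(\cdot)-Y_2(1)$ on $I$, let $\cY=\sigma(B)$, and let $\WW$ be the Wiener measure, which is the law of $B$ under $\PP$. For $h\in\HH$ we write
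\[
\Lambda_h(y)=\exp\Big\{\int_Ih\,dy-\frac12|h|^2\Big\}.
\]
In an expression such as $\E[\theta\Lambda_s(y)]$, the path $y$ is fixed and the $\cA$-measurable pair $(\theta,s)$ is averaged.

\subsection{Problem formulation}

We consider the state and observation equations
\begin{equation}\label{system}
\left\{
\begin{aligned}
dx(t)&=-b(t)v_2(t)\,dt+\sigma(t)\,dW_1(t),\\
dY_1(t)&=dW_1(t),\\
dY_2(t)&=\big[k(t)\psi(x(t))+c(t)v_1(t)\big]dt+dW_2(t),
\end{aligned}
\right.
\end{equation}
with zero initial values. Both players minimize
\begin{equation}\label{cost}
J(v_1,v_2)=\E^v\Big[\int_0^3L(t)\big(v_1(t)^2+v_2(t)^2\big)dt+Mx(3)^2\Big].
\end{equation}
This is a system of the form considered in \cite{XZZ}, with zero backward component. The following hypothesis is in force throughout.

\medskip\noindent\textbf{Hypothesis (A1).} $M>0$. The functions $\sigma,k,c,b,L$ are deterministic and continuous on $[0,3]$, and $L>0$. The function $\sigma$ vanishes outside $[0,1]$, $k$ and $c$ vanish outside $I$, and $b$ vanishes outside $[2,3]$. Moreover, $c>0$ on $(1,2)$ and $\int\sigma^2dt=\int b^2L^{-1}dt=1$. The function $\psi$ is $C^1$ with bounded derivative, and the standard normal variable $\theta=\int_0^1\sigma\,dY_1$ satisfies $\E\psi(\theta)^2=1$ and $\E[\theta\psi(\theta)]\ne0$.
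\medskip

We call $\psi(x)=x$ the \emph{LQG case}. A control $v_i$ is admissible if it is $\cF^i_t$-progressive, takes values in $U_i$, and $\E\int_0^3v_i^2dt<\infty$. Here $U_2=\R$ and $U_1$ is an interval with $0$ in its interior. Unless stated otherwise, $U_1=\R$.

Since $x(t)=\theta$ on $I$, the drift observed by player 2 is
\begin{equation}\label{signal}
s(t)=k(t)\psi(\theta)+c(t)v_1(t),\qquad t\in I.
\end{equation}
As in \cite{XZZ}, the system is defined by the change of measure $d\PP^v=\Lambda_s(B)\,d\PP$, and $\E^v$ is the corresponding expectation. The signal $s$ is $\cA$-measurable. By the Cameron--Martin theorem, $\PP^v$ is therefore a probability equivalent to $\PP$ that agrees with $\PP$ on $\cA$. Under $\PP^v$, the process $W_2$ is a Brownian motion independent of $\cA$ and $\xi_2$. The measure does not depend on $v_2$.

An admissible pair $(u_1,u_2)$ is a \emph{Nash equilibrium} if
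\begin{equation}\label{nash}
J(u_1,u_2)\le J(v_1,u_2),\qquad J(u_1,u_2)\le J(u_1,v_2)
\end{equation}
for all admissible $v_1,v_2$. It is an $\varepsilon$-equilibrium if these inequalities hold up to $\varepsilon$. We set
\begin{equation}
\lambda(t)=\frac{L(t)}{c(t)^2}\quad(1<t<2),\qquad \rho=\frac{M}{1+M},\qquad \kappa=\frac{M^2}{1+M}.
\end{equation}
Thus $\lambda$ is the price of signal energy. The weight $\kappa$ increases from $0$ to $\infty$ with $M$.

\begin{remark}
In the LQG case the coefficients are linear and the costs are convex in the state and the controls, as the verification theorem of \cite{XZZ} requires. The equilibria do not change if player 2 is not charged for $v_1$, since he cannot influence that term.
\end{remark}

\section{Maximum principle in spectral form}

In this section, we fix an admissible $v_1$, with signal $s$, and introduce the filter and its error
\begin{equation}\label{filter}
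\widehat\theta=\widehat\theta(B)=\E^v[\theta|\cY],\qquad
\widehat\theta(y)=\frac{\E[\theta\Lambda_s(y)]}{\E[\Lambda_s(y)]},\qquad e=\theta-\widehat\theta .
\end{equation}

\subsection{Variational equation}

\begin{lem}\label{reply}
The function $\widehat\theta$ belongs to $L^p(\WW)$ for all $p<\infty$. The unique best reply of player 2 to $v_1$ is $v_2=\rho bL^{-1}\widehat\theta$.
\end{lem}

\begin{proof}
Let $\bar\Lambda(y)=\E[\Lambda_s(y)]$, the density of $B$ under $\PP^v$. Choose $n$ with $q=\PP(|s|\le n)>0$, and let $\bar s$ be the mean of $s$ given $|s|\le n$. Jensen's inequality gives $\bar\Lambda(y)\ge q\exp\{\int\bar s\,dy-n^2/2\}$, so $1/\bar\Lambda$ is $\WW$-integrable. Hence
\[
\Big(\int|\widehat\theta|^pd\WW\Big)^2\le\E^v|\widehat\theta|^{2p}\int\bar\Lambda^{-1}d\WW
\le\E|\theta|^{2p}\int\bar\Lambda^{-1}d\WW<\infty .
\]

Put $d=\int bv_2\,dt$. Then $x(3)=\theta-d$ and $\int Lv_2^2dt\ge d^2$, with equality only for $v_2=bL^{-1}d$. Among $\cF^2_3$-measurable $d$, the unique minimizer of $\E^v[d^2+M(\theta-d)^2]$ is $\rho\,\E^v[\theta|\cF^2_3]$. This equals $\rho\widehat\theta$, because $\xi_2$ and the increments of $Y_2$ outside $I$ are independent of $(\theta,B)$. The resulting control is adapted, since $b=0$ before time 2.
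\end{proof}

For every real $z$ we have the identity
\begin{equation}\label{identity}
(\rho z)^2+M(\theta-\rho z)^2=\rho\theta^2+\kappa(\theta-z)^2 .
\end{equation}
Suppose that player 2 keeps the control of Lemma \ref{reply}, and player 1 changes to a control $v_1'$ that vanishes outside $I$. By (\ref{identity}), the cost becomes $\rho+\E\Psi(\theta,v_1')$, where
\begin{equation}\label{Psi}
\Psi(\theta,w)=\int_ILw^2dt+\kappa\int\big(\theta-\widehat\theta(y)\big)^2\Lambda_{k\psi(\theta)+cw}(y)\,\WW(dy),\qquad w\in\HH .
\end{equation}
The map $h\mapsto\Lambda_h$ is $C^1$ from $\HH$ to $L^2(\WW)$. So Lemma \ref{reply} shows that $\Psi(\theta,\cdot)$ is finite and $C^1$ on $\HH$.

To describe its gradient, we define
\begin{equation}\label{C}
\cC f=\kappa\,\E^v\Big[e\,\E^v[ef|\cY]\,\Big|\,\cA\Big],\qquad f\in L^2(\cA).
\end{equation}
Since $e$ has all moments, H\"older's inequality shows that $\cC$ is bounded from $L^2$ to $L^1$, also for $\HH$-valued $f$. We do not assume that it is bounded on $L^2$.

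\begin{lem}\label{selfadjoint}
On the domain $\{f\in L^2(\cA):\cC f\in L^2(\cA)\}$, the operator $\cC$ is self-adjoint and non-negative. This domain contains $\cD=\bigcap_{p<\infty}L^p(\cA)$.
\end{lem}

\begin{proof}
The space $\cD$ is dense and $\cC\cD\subset\cD$. For $f\in L^2(\cA)$ and $f'\in\cD$,
\begin{equation}\label{form}
\E[f'\,\cC f]=\kappa\,\E^v\Big[\E^v[ef|\cY]\,\E^v[ef'|\cY]\Big]=\E[f\,\cC f'].
\end{equation}
Thus $\cC|_{\cD}$ is symmetric and non-negative, and its adjoint is $\cC$ on the stated domain.

For $p\ge2$ we have $\|e\|_{L^p}\le2\|\theta\|_{L^p}\le2\sqrt p$. The operator $\cC^n$ is made of $2n$ multiplications by $e$ and $2n$ conditional expectations. Hence
\[
\|\cC^nf\|\le\kappa^n\|e\|_{L^{8n}}^{2n}\|f\|_{L^4}\le(32\kappa n)^n\|f\|_{L^4},\qquad f\in\cD .
\]
So $\sum_nz^n\|\cC^nf\|/n!$ converges for small $z>0$, which means that $f$ is an analytic vector. By Nelson's theorem \cite{Nel}, \cite[Theorem X.39]{RS}, a symmetric operator with a dense set of analytic vectors is essentially self-adjoint. The adjoint of $\cC|_{\cD}$ is therefore equal to its closure, and is self-adjoint and non-negative.
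\end{proof}

We call
\begin{equation}\label{residual}
R(t)=L(t)v_1(t)-c(t)\,\cC s(t),\qquad t\in I,
\end{equation}
the \emph{residual} of $v_1$.

\begin{lem}\label{gradient}
Almost surely, the gradient of $\Psi(\theta,\cdot)$ at $v_1|_I$ is $2R$.
\end{lem}

\begin{proof}
Differentiating $\Lambda$ in (\ref{Psi}), we find that the derivative in a direction $\phi\in\HH$ is
\[
2\langle Lv_1,\phi\rangle+\kappa\,\E^v\Big[e^2\int_Ic\phi\,dW_2\,\Big|\,\cA\Big].
\]
Since $\HH$ is separable, it is enough to prove that for each unit vector $w\in\HH$,
\begin{equation}\label{stein}
\kappa\,\E^v\Big[e^2\int_Iw\,dW_2\,\Big|\,\cA\Big]=-2\,\cC\alpha,\qquad\text{where }\alpha=\langle s,w\rangle .
\end{equation}

Write $z=\int_Iw\,dB$, $B^\perp=B-z\int_1^\cdot w\,dt$ and $s^\perp=s-\alpha w$. Then
\[
\Lambda_s(B)=\Lambda_{s^\perp}(B^\perp)\exp\{z\alpha-\alpha^2/2\}.
\]
The last factor and its $z$-derivatives are bounded uniformly in $\alpha$, locally in $z$. For almost every $B^\perp$ we may therefore differentiate the ratio in (\ref{filter}), and we obtain
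\[
\partial_z\widehat\theta=\E^v[\theta\alpha|\cY]-\widehat\theta\,\E^v[\alpha|\cY]=\E^v[e\alpha|\cY].
\]
Given $\cA$ and $B^\perp$, the variable $z-\alpha=\int_Iw\,dW_2$ is standard normal. The derivative $\partial_z(e^2)=-2e\,\E^v[e\alpha|\cY]$ is integrable. Gaussian integration by parts in $z$ now gives (\ref{stein}).
\end{proof}

Put $r=cR/L$. By (\ref{signal}), definition (\ref{residual}) is equivalent to the variational equation
\begin{equation}\label{vareq}
s(t)-\frac{1}{\lambda(t)}\,\cC s(t)=k(t)\psi(\theta)+r(t).
\end{equation}

\begin{remark}\label{Hamiltonian}
With respect to adapted perturbations, the gradient of the cost is $2\E[R(t)|\cF^1_t]$. This is the quantity that \cite{XZZ} expresses as the conditional derivative of the Hamiltonian. It equals $2R(t)$ if $v_1$ is $\cF^1_1$-measurable, that is, if player 1 ignores the pure noise that he sees after time 1.
\end{remark}

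\subsection{Inequalities for the filter}

Let $p_1=\theta$ and $p_2=\theta^2-1$. For any square integrable, $\cA$-measurable, $\HH$-valued $s$, put
\[
\Delta(s)=\sum_{j=1}^2\int\big|\E[p_j\Lambda_s(y)]\big|\,\WW(dy),\qquad
\chi(s)^2=\int_I\int_I\big(\E[s(t)s(t')]\big)^2dt\,dt' .
\]
For the signal (\ref{signal}), Bayes' formula gives $\Delta(s)=\E^v|\widehat\theta|+\E^v\big|\E^v[\theta^2|\cY]-1\big|$. So $\Delta$ measures how much player 2 learns about $\theta$.

\begin{lem}\label{estimates}
The following statements hold.
\begin{enumerate}
\item[(i)] $\Delta(0)=0$ and $|\Delta(s)-\Delta(s')|\le3\|s-s'\|$.
\item[(ii)] $\Delta(s)\le5\|s\|/n+3\exp\{n^2/2\}\chi(s)^{1/2}$ for every $n>0$.
\item[(iii)] For each $\varepsilon>0$ there is $\Delta_0>0$, depending only on $\varepsilon$, with the following property. If the signal of $v_1$ has $\Delta(s)\le\Delta_0$, then $\|\cC\theta-\kappa\theta\|\le\kappa\varepsilon$.
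\item[(iv)] For every admissible $v_1$, we have $\E[\theta\,\cC\theta]\ge\kappa\exp\{-2\|s\|^2\}$.
\end{enumerate}
\end{lem}

\begin{proof}
(i). Use $\E p_j=0$, the Gaussian estimate $\int|\Lambda_h-\Lambda_{h'}|d\WW\le|h-h'|$, and $\|p_1\|+\|p_2\|\le5/2$.

(ii). Let $s_n=s1_{\{|s|\le n\}}$. Then
\[
|\Delta(s)-\Delta(s_n)|\le2\sum_j\E\big[|p_j|1_{\{|s|>n\}}\big]\le5\|s\|/n .
\]
Let a star denote an independent copy. Since $\E p_j=0$ and $\E\langle s,s^*\rangle^2=\chi(s)^2$,
\[
\int\big(\E[p_j\Lambda_{s_n}(y)]\big)^2\WW(dy)
=\E\big[p_jp_j^*\big(\exp\langle s_n,s_n^*\rangle-1\big)\big]
\le\exp\{n^2\}\,\|p_j\|^2\chi(s).
\]
Taking square roots and summing over $j$ proves (ii).

(iii). Let $V=\E^v[e^2|\cY]=\E^v[e\theta|\cY]$. Then $\cC\theta=\kappa\E^v[eV|\cA]$, and so
\[
\kappa^{-2}\|\cC\theta-\kappa\theta\|^2\le\E^v(eV-\theta)^2=\E^v\big[V(V-1)^2+\widehat\theta^{\,2}\big].
\]
Along any sequence of signals with $\Delta(s)\to0$, the pair $(\widehat\theta,V)$ tends to $(0,1)$ in law. All its moments are bounded by moments of $\theta$. Hence the right side tends to zero.

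(iv). The mutual information of $\theta$ and $B$ under $\PP^v$ is at most the relative entropy of $\PP^v$ with respect to $\PP$, which is $\|s\|^2/2$. It is at least $-\frac12\log\E^ve^2$, by the Gaussian rate-distortion bound \cite[Chapter 10]{CT}. Thus $\E^vV\ge\exp\{-\|s\|^2\}$. Finally, (\ref{form}) gives $\E[\theta\,\cC\theta]=\kappa\E^vV^2\ge\kappa(\E^vV)^2$.
\end{proof}

\subsection{A necessary condition (resolvent formula)}

For $\gamma\ge0$ we define
\begin{equation}\label{S}
S(\gamma)=\int_{\{k\ne0\}}\frac{k(t)^2}{\big(1-\gamma/\lambda(t)\big)^2}\,dt\in[0,\infty].
\end{equation}
This function depends only on the coefficients of the game.

By the spectral theorem, there is a unitary map $f\mapsto\tilde f$ from $L^2(\cA)$ onto the $L^2$ space of a finite measure space $(X,m)$ that turns $\cC$ into multiplication by a function $\gamma(\zeta)\ge0$, $\zeta\in X$. We write $\tilde\psi$ for the image of $\psi(\theta)$. Let $\nu$ be the law of $\gamma(\cdot)$ under the probability $|\tilde\psi|^2dm$, that is, the spectral measure of $\psi(\theta)$.

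If $\|R\|<\infty$, then $s(t)$ is in the domain of $\cC$ for a.e.\ $t$. In that case (\ref{vareq}) reads
\begin{equation}\label{spectral}
\Big(1-\frac{\gamma(\zeta)}{\lambda(t)}\Big)\tilde s(t,\zeta)=k(t)\tilde\psi(\zeta)+\tilde r(t,\zeta),\qquad dt\otimes m\text{-a.e.}
\end{equation}

\begin{theorem}\label{necessary}
Suppose that every level set of $\lambda$ has Lebesgue measure zero. Let $U_1$ be any interval as in section 1.3. Let $(u_1,u_2)$ be a Nash equilibrium such that $u_1$ lies in the interior of $U_1$, $dt\otimes\PP$-a.e. Then the residual of $u_1$ is zero, and
\begin{equation}\label{energy}
\|s\|^2=\int S(\gamma)\,\nu(d\gamma).
\end{equation}
In particular, $\nu$ is carried by $\{S<\infty\}$.
\end{theorem}

\begin{proof}
By Lemma \ref{reply}, $u_2=\rho bL^{-1}\widehat\theta$ and the cost is finite. The control $u_1$ vanishes outside $I$, where it is costly and has no effect.

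Let $\HH_1$ be the set of $U_1$-valued elements of $\HH$, and take a countable dense subset of $\HH_1$ made of bounded functions. For $w$ in this subset and a Borel set $D$, player 1 may use $w$ on $\{\theta\in D\}$ and $u_1$ otherwise. So (\ref{nash}) gives $\E[\Psi(\theta,u_1)|\theta]\le\Psi(\theta,w)$ a.s. By the continuity of $\Psi(\theta,\cdot)$,
\[
\E[\Psi(\theta,u_1)|\theta]\le\inf_{w\in\HH_1}\Psi(\theta,w)\le\Psi(\theta,u_1)\qquad\text{a.s.}
\]
The two ends have the same expectation. Hence, almost surely, the path $u_1$ minimizes $\Psi(\theta,\cdot)$ over $\HH_1$.

This path can be perturbed in both directions on the set of times where its distance from $\R\setminus U_1$ exceeds $1/n$. Letting $n\to\infty$, we obtain $R=0$ from Lemma \ref{gradient}.

By Fubini's theorem, the set $\{(t,\zeta):\lambda(t)=\gamma(\zeta)\}$ is null. So (\ref{spectral}) gives
\[
\tilde s(t,\zeta)=\frac{k(t)\tilde\psi(\zeta)}{1-\gamma(\zeta)/\lambda(t)}\qquad\text{a.e.}
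\]
Squaring and integrating proves (\ref{energy}). Its left side is finite because $u_1$ is admissible.
\end{proof}

\begin{remark}
The deviations of player 1 in this proof only replace $u_1$ by bounded controls, and the best reply of player 2 has all moments under $\PP$. So Theorem \ref{necessary} and the non-existence results below also hold for the smaller admissible class $\sup_t\E|v_i(t)|^8<\infty$ of \cite{XZZ}, with or without $\xi_1,\xi_2$.
\end{remark}

\begin{cor}\label{silent}
Suppose that $k=0$ and every level set of $\lambda$ is null. Then $(0,0)$ is the only Nash equilibrium, and its cost is $M$. On the other hand, there is a constant $K$, depending only on $\lambda$, such that for all $M\ge2$ and $\varepsilon>0$ some $\varepsilon$-equilibrium has cost at most $K\log M$.
\end{cor}

\begin{proof}
Here $S=0$, so (\ref{energy}) forces $u_1=0$, and then $u_2=0$. Conversely, each zero control is a best reply to the other.

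For the second claim we use classical orthogonal signalling \cite{WJ}. Let $n=\lceil M\rceil$, and round $\theta$ to the nearest of the $2n^2+1$ points of $n^{-1}\mathbb Z\cap[-n,n]$. The mean square rounding error is $O(n^{-2})$. Assign to these points orthonormal step functions $\phi_j$ supported in $[5/4,7/4]$, and let player 1 send $s=\sqrt{24\log n}\,\phi_j$. This costs $O(\log n)$.

Player 2 selects the point $z$ with the largest correlation $\int\phi_j\,dB$ and uses $\rho bL^{-1}z$. He selects a wrong point with probability at most $2n^2\cdot n^{-6}$, so $\E^v(\theta-z)^2=O(n^{-2})$. By (\ref{identity}), $\inf J=O(\log M)$. Since the cost is common, every pair within $\varepsilon$ of this infimum is an $\varepsilon$-equilibrium.
\end{proof}

\subsection{A sufficient condition and its limit}

\begin{theorem}\label{sufficient}
In the LQG case, suppose that some $\gamma>0$ satisfies
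\begin{equation}\label{fixed}
\gamma\big(1+S(\gamma)\big)^2=\kappa .
\end{equation}
Let $a=k/(1-\gamma/\lambda)$ on $\{k\ne0\}$ and $a=0$ elsewhere. Then
\[
u_1(t)=\frac{\gamma c(t)a(t)}{L(t)}\,\theta,\qquad
u_2(t)=\frac{\rho\,b(t)}{L(t)(1+S(\gamma))}\int_Ia\,dY_2
\]
is a Nash equilibrium.
\end{theorem}

\begin{proof}
For any linear signal $s=a\theta$ with $a\in\HH$, we have
\[
\widehat\theta=\frac{\int_Ia\,dB}{1+|a|^2},\qquad
e=\frac{\theta-\int_Ia\,dW_2}{1+|a|^2},\qquad
\E^v[e\theta|\cY]=\frac1{1+|a|^2}.
\]
Therefore
\begin{equation}\label{linear}
\cC\theta=\frac{\kappa}{(1+|a|^2)^2}\,\theta .
\end{equation}
The signal of $u_1$ is $(k+\gamma a/\lambda)\theta=a\theta$, and $|a|^2=S(\gamma)$. So $u_2$ is the best reply to $u_1$. By (\ref{fixed}) and (\ref{linear}), $\cC\theta=\gamma\theta$, and hence $R=0$. Since $\widehat\theta$ is linear, $\Psi(\theta,\cdot)$ is a convex quadratic function. By Lemma \ref{gradient}, $u_1$ minimizes it.
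\end{proof}

For $k\not\equiv0$, put
\[
\lambda_0=\inf\{\lambda(t):k(t)\ne0\}>0,\qquad S_0=S(\lambda_0)\in(0,\infty].
\]

\begin{theorem}\label{large}
Consider the LQG case with $k\not\equiv0$.
\begin{enumerate}
\item[(i)] If $\kappa\le\lambda_0(1+S_0)^2$, there is a linear Nash equilibrium.
\item[(ii)] Suppose that $\lambda$ is locally Lipschitz with null level sets, and that $\{k\ne0\}$ is an interval on which $\lambda$ is unbounded. If $\kappa>\lambda_0\exp\{2S_0\}$, there is no Nash equilibrium.
\end{enumerate}
Under the assumptions on $\lambda$ and $k$ in (ii), an equilibrium thus exists for every $M$ if and only if $S_0=\infty$.
\end{theorem}

\begin{proof}
(i). On $[0,\lambda_0)$ the function $S$ is finite, continuous and increasing. It tends to $S_0$ by monotone convergence. So (\ref{fixed}) has a solution in $(0,\lambda_0]$.

(ii). Every $\gamma>\lambda_0$ equals $\lambda(t)$ at some $t$ with $k(t)\ne0$. Near this $t$, the integrand of (\ref{S}) at $t'$ is at least a positive multiple of $|t'-t|^{-2}$. Hence $S(\gamma)=\infty$.

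At an equilibrium, Theorem \ref{necessary} then shows that $\nu$ is carried by $[0,\lambda_0]$ and that $\|s\|^2\le S_0$. In the LQG case $\nu$ is the spectral measure of $\theta$. So Lemma \ref{estimates}(iv) gives
\[
\kappa\exp\{-2S_0\}\le\E[\theta\,\cC\theta]=\int\gamma\,\nu(d\gamma)\le\lambda_0 .\qedhere
\]
\end{proof}

\begin{cor}\label{explicit}
Let $\psi(x)=x$ and $L=1$. For $t\in I$, put $\tau=2t-3$ and
\[
c(t)=\sqrt{1-|\tau|},\qquad k(t)=\max\{\tau,0\}\,(1-\tau).
\]
The game has a Nash equilibrium if $\kappa\le49/36=1.361\ldots$, and has none if $\kappa>\exp\{1/3\}=1.395\ldots$. In particular, it has one for $M=2$ and none for $M\ge3$.
\end{cor}

\begin{proof}
Here $\lambda=1/(1-|\tau|)$, $\lambda_0=1$ and $S_0=\frac12\int_0^1(1-\tau)^2d\tau=\frac16$.
\end{proof}

\begin{remark}
The two thresholds in Theorem \ref{large} agree to first order in $S_0$. We do not decide whether an equilibrium exists between them.
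\end{remark}

\section{An example in finance}

In this section, we consider a company with two managers, in the spirit of \cite[section 3]{XZZ}. Manager $i$ follows one stock, whose normalized log-price is $Y_i$. During $[0,1]$ the first stock creates a liability $\theta$, and $x$ is the part of it that is not yet covered. During $[2,3]$ manager 2 covers it by injecting or withdrawing capital at the rate $v_2$.

In between, the drift of the second stock responds to news about the liability, with strength $k$. It also responds to the capital flow $v_1$ of manager 1, with price impact $c$. The running cost is discounted as in \cite{XZZ}. We take
\begin{equation}\label{finance}
L(t)=L_0\exp\{-\beta t\},\qquad c(t)=\min\{1,\ \ell(t-1),\ \ell(2-t)\}\quad\text{for }t\in I.
\end{equation}

\noindent\textbf{Hypothesis (A2).} $L$ and $c$ are given by (\ref{finance}), with $L_0>0$, $\beta>0$ and $\ell>\max\{2,\beta\}$. The news is $k=\eta k_0$ with $0<\eta\le1$. The function $k_0$ is Lipschitz, and $\{k_0\ne0\}=(t_0,t_1)$, where $1+1/\ell<t_0<t_1<2-1/\ell$.
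\medskip

While the news is on, the price $\lambda$ runs through the interval
\[
G=(\lambda_-,\lambda_+)=\big(L_0\exp\{-\beta t_1\},\ L_0\exp\{-\beta t_0\}\big).
\]

Neither discounting nor news alone prevents existence in the LQG case. If $\beta=0$, then $S_0=\infty$, and Theorem \ref{large}(i) gives an equilibrium for every $M$. If $\eta=0$, then $(0,0)$ is an equilibrium. We show that the two together may leave none.

Below, $K$ denotes constants that may depend on $L,c,k_0,\psi,\kappa$, but not on $\eta$ or on the control. For $\gamma\in G$, let $t_\gamma\in(t_0,t_1)$ solve $\lambda(t_\gamma)=\gamma$. We write $D(t,\gamma)=|1-\gamma/\lambda(t)|$.

\begin{lem}\label{elementary}
Suppose (A2) holds. For all $y\in\R$ and $\delta>0$,
\begin{equation}\label{level}
\mathrm{Leb}\{t\in I:|\log\lambda(t)-y|\le\delta\}\le6\delta/\beta .
\end{equation}
For $\gamma\notin G$ we have $|k|/D(\cdot,\gamma)\le K\eta$ on $(t_0,t_1)$, and $S(\gamma)\le K\eta^2$. For $\gamma\in G$ we have $S(\gamma)=\infty$ and, for $0<\delta\le1$,
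\begin{equation}\label{two}
\int_{\{D>\delta\}}\frac{k^2}{D^2}\,dt\le K\Big(\eta^2+\frac{k(t_\gamma)^2}{\delta}\Big),\qquad
k(t_\gamma)^2\le K\Big(\frac1\delta\int_{\{D\le\delta\}}k^2dt+\delta^2\Big).
\end{equation}
\end{lem}

\begin{proof}
On each of the three linear pieces of $c$, the function $\log\lambda$ is monotone and its derivative has modulus at least $\beta$. This gives (\ref{level}).

For $\gamma\notin G$ and $t\in(t_0,t_1)$, we have $D(t,\gamma)\ge K^{-1}\mathrm{dist}(t,\{t_0,t_1\})$ and $|k(t)|\le K\eta\,\mathrm{dist}(t,\{t_0,t_1\})$. This gives the claims for $\gamma\notin G$.

For $\gamma\in G$, on the interval where $c=1$ we have
\[
K^{-1}|t-t_\gamma|\le D(t,\gamma)\le K|t-t_\gamma|,\qquad|k(t)-k(t_\gamma)|\le K\eta|t-t_\gamma| .
\]
Since $k(t_\gamma)\ne0$, it follows that $S(\gamma)=\infty$. The first inequality in (\ref{two}) follows from $k(t)^2\le2k(t_\gamma)^2+K\eta^2|t-t_\gamma|^2$. For the second, average $k(t_\gamma)^2\le2k(t)^2+K|t-t_\gamma|^2$ over $|t-t_\gamma|\le\delta/K$, with $K$ large.
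\end{proof}

\begin{theorem}\label{window}
Suppose (A2) holds.
\begin{enumerate}
\item[(i)] If $\kappa\in G$, there is $\eta_0>0$ such that the game has no Nash equilibrium for $0<\eta\le\eta_0$. The same $\eta_0$ works for $U_1=\R$ and for every other open interval $U_1$. For a general interval $U_1$, every equilibrium takes a boundary value of $U_1$ on a set of positive $dt\otimes\PP$-measure.
\item[(ii)] If $\kappa\notin[\lambda_-,\lambda_+]$, then in the LQG case with $U_1=\R$ there is a linear Nash equilibrium for all small $\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i). Put $\mu=|\E[\theta\psi(\theta)]|>0$, and choose $d>0$ with $G'=[\kappa-d,\kappa+d]\subset G$. By Lemma \ref{estimates}(iii), there is $\Delta_0>0$ such that $\Delta(s)\le\Delta_0$ implies $\|\cC\theta-\kappa\theta\|\le\mu d/2$.

In that case the spectral projection of $\theta$ on the complement of $G'$ has norm at most $\mu/2$. Splitting $\E[\theta\psi(\theta)]$ over $G'$ and its complement gives $\mu\le\nu(G')^{1/2}+\mu/2$. So for every admissible $v_1$,
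\begin{equation}\label{key}
\nu(G')<\mu^2/4\quad\Longrightarrow\quad\Delta(s)>\Delta_0 .
\end{equation}

Now take an equilibrium in which $u_1$ is a.e.\ interior. The level sets of $\lambda$ are null by (\ref{level}). Theorem \ref{necessary} and Lemma \ref{elementary} give $\nu(G)=0$ and $\|s\|\le K\eta$. By Lemma \ref{estimates}(i), $\Delta(s)\le3K\eta$. For small $\eta$ this contradicts (\ref{key}).

(ii). On a small compact neighbourhood of $\kappa$, the function $\gamma(1+S(\gamma))^2$ is continuous, and it tends uniformly to $\gamma$ as $\eta\to0$. So (\ref{fixed}) has a solution for small $\eta$.
\end{proof}

\begin{remark}\label{bounded}
Let $\psi$ be a normalized multiple of $\tanh$ and let $U_1$ be bounded. Then the game satisfies hypotheses (H1) and (H2) of \cite{XZZ}, including the boundedness of the observation drift. In the setting of Theorem \ref{window}(i), the convex control set $U_1=(-\bar u,\bar u)$ gives no equilibrium. With $U_1=[-\bar u,\bar u]$, any equilibrium must reach the bound $\bar u$, however large it is. We make no claim of non-existence for compact $U_1$.
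\end{remark}

Finally, we measure how closely the stationarity condition $R=0$ can be met. Recall that $2R$ is the gradient of the cost of manager 1 when manager 2 plays his best reply (Lemma \ref{gradient} and Remark \ref{Hamiltonian}). We define the peak mean square of a control by
\[
P(v_1)=\esssup_{t\in I}\E\,v_1(t)^2 .
\]

\begin{theorem}\label{rate}
Suppose (A2) holds and $\kappa\in G$. There is $\eta_0>0$ such that the following hold for $0<\eta\le\eta_0$.
\begin{enumerate}
\item[(i)] For every $A<\infty$ there is $c_A>0$, which may depend on the coefficients and on $\eta$, such that every admissible $v_1$ with $\E\int v_1^2dt\le A$ and $P(v_1)<\infty$ satisfies
\begin{equation}\label{lower}
\|R\|\ge\frac{c_A}{1+P(v_1)} .
\end{equation}
\item[(ii)] In the LQG case this order is attained. For all small $\delta>0$ there is a linear control with
\[
\E\int v_1^2dt\le K,\qquad P(v_1)\le K/\delta,\qquad\|R\|\le K\delta .
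\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i). We keep $G'$, $\mu$ and $\Delta_0$ from the previous proof. There is $A_1\ge1$, depending only on $A$ and the coefficients, with $\|s\|^2\le A_1$. Let $\varepsilon\in(0,1]$ satisfy $\|r\|\le\varepsilon$. We show that $\varepsilon(1+P(v_1))$ is bounded below, provided that $\varepsilon$ is smaller than a constant $\varepsilon_1>0$ that does not depend on $v_1$.

\emph{Step 1: the signal is informative.} Integrate the square of (\ref{spectral}) over the set where $D(t,\gamma(\zeta))\le\varepsilon$. This gives
\[
\int\int_{\{D\le\varepsilon\}}k(t)^2dt\,\nu(d\gamma)\le2\varepsilon^2\|s\|^2+2\|r\|^2\le4A_1\varepsilon^2 .
\]
By the second inequality in (\ref{two}),
\begin{equation}\label{mass}
\int_Gk(t_\gamma)^2\nu(d\gamma)\le KA_1\varepsilon .
\end{equation}
On $G'$ we have $k(t_\gamma)^2\ge\eta^2/K$. So $\nu(G')<\mu^2/4$ if $\varepsilon_1$ is small, and (\ref{key}) yields $\Delta(s)>\Delta_0$.

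\emph{Step 2: the information is carried by the part near resonance.} Let $\delta=N\varepsilon$, where $N\ge1$ is chosen below, and require $N\varepsilon_1\le1/2$. Define $s'$ by
\[
\tilde s'(t,\zeta)=\tilde s(t,\zeta)\,1_{\{D(t,\gamma(\zeta))\le\delta\}} .
\]
Thus $s'(t)$ is a spectral projection of $s(t)$. On $\{D>\delta\}$ we divide (\ref{spectral}) by $1-\gamma/\lambda$. Lemma \ref{elementary} and (\ref{mass}) then give
\[
\|s-s'\|^2\le\frac{2\|r\|^2}{\delta^2}+2\int\int_{\{D>\delta\}}\frac{k^2}{D^2}\,dt\,\nu(d\gamma)
\le\frac2{N^2}+K\eta^2+\frac{KA_1}{N}.
\]
First choose $\eta_0$, independently of $A$, so that $K\eta_0^2\le\Delta_0^2/72$. Then choose $N$ so that the other two terms add up to at most $\Delta_0^2/72$. We obtain $\|s-s'\|\le\Delta_0/6$, and Lemma \ref{estimates}(i) gives $\Delta(s')\ge\Delta_0/2$.

Apply Lemma \ref{estimates}(ii) to $s'$ with $n=20\sqrt{A_1}/\Delta_0$. It follows that $\chi(s')\ge\chi_0$, where $\chi_0>0$ depends only on $A_1$ and $\Delta_0$.

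\emph{Step 3: this part is correlated only at nearly equal prices.} If $\E[s'(t)s'(t')]\ne0$, then some $\gamma$ satisfies both $D(t,\gamma)\le\delta$ and $D(t',\gamma)\le\delta$. Hence
\[
|\log\lambda(t)-\log\lambda(t')|\le\log\frac{1+\delta}{1-\delta}\le4\delta .
\]
Also $(\E[s'(t)s'(t')])^2\le\E s(t)^2\,\E s(t')^2$. By (\ref{level}),
\[
\chi_0^2\le\chi(s')^2\le\frac{24\delta}{\beta}\,\|s\|^2\esssup_{t\in I}\E s(t)^2\le KA_1N\varepsilon\big(1+P(v_1)\big).
\]
If $\|r\|<\varepsilon_1$, we let $\varepsilon$ decrease to $\|r\|$ and obtain a positive lower bound for $\|r\|(1+P(v_1))$. If $\|r\|\ge\varepsilon_1$, such a bound is immediate. Since $\|r\|\le K\|R\|$, this proves (\ref{lower}).

(ii). Decrease $\eta_0$ so that $S(\lambda_-)<\sqrt{\kappa/\lambda_-}-1$. Let $a_0=k/(1-\lambda_-/\lambda)$ on $(t_0,t_1)$ and $a_0=0$ elsewhere. This function is bounded, by Lemma \ref{elementary}. For $\delta$ so small that $c=1$ on $[t_1,t_1+\delta]$, put
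\[
a=a_0+\frac{\alpha}{\sqrt\delta}\,1_{[t_1,t_1+\delta]},\qquad
\alpha^2=\sqrt{\kappa/\lambda_-}-1-S(\lambda_-),\qquad v_1=(a-k)\theta .
\]
Then $\E\int v_1^2dt\le K$ and $P(v_1)\le K/\delta$. The signal is $a\theta$ and $(1+|a|^2)^2=\kappa/\lambda_-$, so (\ref{linear}) gives $\cC\theta=\lambda_-\theta$. Substituting into (\ref{residual}), we find
\[
R(t)=\big(\lambda(t)-\lambda_-\big)\frac{\alpha}{\sqrt\delta}\,1_{[t_1,t_1+\delta]}(t)\,\theta .
\]
Since $\lambda(t_1)=\lambda_-$ and $\lambda$ is Lipschitz near $t_1$, we conclude that $\|R\|\le K\delta$.
\end{proof}

\begin{remark}
Consider the norm that defines admissibility in \cite{XZZ}. In the setting of Theorem \ref{rate}, controls of bounded energy with $\|R\|\le\varepsilon$ have $\sup_t\E|v_1(t)|^8$ of order at least $\varepsilon^{-4}$ as $\varepsilon\to0$. The Gaussian controls in (ii) attain this order.
\end{remark}

\end{document}
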